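# Cleansing Noisy Labels in Polynomial Time from Logarithmically Many Independent Views of Bounded Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The FINE detector removes mislabeled samples with an eigenvector of their Gram matrix. It is used at noise rates of 80–90%, but its guarantee covers only two Gaussian classes and a clean majority. We ask when a small clean minority can be found efficiently among arbitrarily many classes of unknown shape. We assume that each sample consists of $s\ge10$ views in $\mathbb R^d$ that are i.i.d. given a hidden source, and that every source, clean or not, has covariance at most $\sigma^2I$ for a known $\sigma$. Suppose an $\alpha$ fraction of the sources share a mean. We show that $O(\log(1/\alpha))$ views suffice to list at most $2/\alpha$ points, one of them within $O(\sigma)$ of that mean, in time $\mathrm{poly}(d,1/\alpha)$. The other sources may have any number, location and shape. For $K$ separated classes with a clean plurality, we obtain precision and recall close to one in polynomial time. The separation required is $\sigma K^{O(1/s)}\sqrt{(\log K)/s}$ up to a constant factor, when the plurality gap and the target error are inverse polynomial in $K$. It is optimal up to that factor and the constant in the exponent. Finally, if the mislabeled samples are exempt from either the variance bound or independence, no statistical query algorithm of polynomial complexity achieves our list guarantee.

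## 1 Introduction

Labels collected by crawling or crowdsourcing are often wrong, and a common remedy is to discard suspicious samples before training [2, 3, 4]. Kim et al. [1] proposed to do this from the features alone. Their detector, FINE, forms the Gram matrix of the samples that carry a given label and keeps those aligned with its first eigenvector. It needs neither trusted data nor the noise rate.

The theory of this detector stops well short of its use. The bound in [1] treats two Gaussian clusters, and it is informative only when the clean one is larger. Under severe noise, the clean samples form a small fraction $\alpha$ of their label. The others come from many classes, some of which may lie outside the label set, and the features need not be Gaussian.

General robust estimators do not close this gap. If the clean class is only known to have covariance at most $\sigma^2I$, and the outliers are arbitrary, then its mean can be located only to within about $\sigma/\sqrt\alpha$, even with a short list of guesses [5, 6]. For a Gaussian clean class a far smaller error is possible, but statistical query (SQ) algorithms need superpolynomial resources to reach it [6].

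Many datasets offer one more resource. A label is often attached to several *views* of one object, such as the photographs in an album, the utterances of a speaker, or random augmentations of an image. Averaging $s$ views improves the error above to $\sigma/\sqrt{\alpha s}$, so error $O(\sigma)$ still takes about $1/\alpha$ views. We show that logarithmically many suffice. Our method, VINE (*filtering via **vi**ews a**n**d **e**igenvectors*), alternates the two operations of FINE, eigendecomposition and thresholding, on tensor products of the views.

Our upper bounds assume at least ten views per sample, i.i.d. given their source, and a known covariance bound $\sigma^2I$ for all sources. The contributions are the following.

- We locate every ball of radius $\rho$ that contains an $\alpha$ fraction of the source means. For $s\ge\log(1/\alpha)$ the error is $O(\rho+\sigma\sqrt{\log(1/\alpha)/s})$. Fewer views cost a factor $\alpha^{-O(1/s)}$. The running time is a fixed polynomial, and it does not depend on the number of other classes or on their distance (Theorem 1).
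- We learn one filter that keeps the sources near a given center and controls the surviving mass in every direction (Theorem 2).
- For $K$ separated classes with a clean plurality, we guarantee precision and recall. We show that the separation is optimal for every $s\ge10$, up to a constant factor and the constant in the exponent (Corollary 1 and Theorem 3).
- We prove a superpolynomial SQ lower bound when the mislabeled samples may violate either assumption (Theorem 4).

**Organization.** Section 2 reviews earlier work. Section 3 gives the method and its guarantees. Section 4 applies them to sample selection and states the lower bounds, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Works

**Noise-Cleansing-based Approaches.** Co-teaching [2] and DivideMix [3] select samples by their loss. TopoFilter [4] and FINE [1] use the geometry of the features. As in FINE, we treat one observed label at a time and use no trusted samples.

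**Learning from a Clean Minority.** List-decodable mean estimation was introduced in [5]. Moments of order $k$ reduce its error to $\alpha^{-O(1/k)}$ for suitable clean distributions, at cost $d^{O(k)}$ [6, 7]. Grouped samples have been studied mainly for regression. There, polynomial-time methods use groups of size about $\sqrt K$ for $K$ components [8], or about $\min(\sqrt K,\alpha^{-1/2})$ [9]. Groups of size $\alpha^{-\epsilon}$ suffice when the exponent of the running time may grow with $1/\epsilon$ [10]. Classical multi-view methods need linearly independent means [11]. We know of no earlier fixed-polynomial-time algorithm that reaches error $O(\sigma)$ in our model with $\alpha^{-o(1)}$ views.

**Implicit Moment Methods.** Two earlier ideas are central to our algorithm. The first is to build a high-order tensor subspace one factor at a time. It is due to Liu and Li [12] and was generalized by Diakonikolas and Kane [13]. It uses a bound on the number of components to keep the subspace small, and the general error bound in [13] also grows with their norms. The recent density estimator of [14] removes radius restrictions for finite Gaussian mixtures.

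The second idea is due to Diakonikolas, Iakovidis, Kane and Pittas [15]. They reweight samples so that a second-moment matrix has small trace, and then halve the dimension. Their weights are computed from known Gaussian noise, and they assume a clean majority. We carry out such a step on tensors of logarithmic order, with noise that is unknown, heavy-tailed and different for each source.

**Other Tools.** Lemma 1 is a small-ball inequality in the spirit of [16], but its exponent does not decay with the degree. Lemma 4 is related to rounding by random contraction [17], and Lemma 5 is a median tournament as in [18]. Theorem 4 builds on the hidden-direction and moment-matching constructions of [6, 19].

## 3 Method

Fix one observed label. A sample with this label is generated by drawing a *source* $P$, which is a distribution on $\mathbb R^d$, from an unknown law $\nu$. The source then emits views $x_1,\dots,x_s$. We write $\theta$ for the mean of $P$. The law $\nu$ is arbitrary, so the label may depend on the source in any way. It may not depend on the particular views drawn.

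The algorithm has a tensor order $t\le s/10$, which is at most logarithmic in the inverse of the target mass. It first averages disjoint groups of views, so that $10t$ views remain (Appendix A.1). We pad $d$ to a power of two. Given a center $c$ and a radius $r$, a view $x$ is *dithered* to $y=(x-c)/r+g$, where $g\sim N(0,I)$ is fresh.

**Definition 1 (Alignment test).** Let $j\le t$, and let $f$ be a linear map on $(\mathbb R^d)^{\otimes j}$ with at most $M$ orthonormal rows. Split the dithered views of a sample into ten blocks of size $t$. Let $f_i$ be the image under $f$ of the tensor product of the first $j$ views in block $i$. The sample *passes the test* $(f,M)$ if
$$|\langle f_{2i-1},f_{2i}\rangle|\le M^{5/8}\qquad\text{for }i=1,2,3,4.$$

The inner products estimate $\|f\theta^{\otimes j}\|^2$, with noise of order $2^{O(t)}\sqrt M$ for nearby sources. After the test, the Gram matrix of the vectors $f\theta^{\otimes j}$ has trace far below $M$. Half of its eigenvectors can then be dropped at little cost. Algorithm 1 repeats this step after adding each tensor factor.

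> **Algorithm 1: VINE filter**
>
> **Input:** center $c$, radius $r$, level $\delta$, sample size $n$.
>
> 1. Let $m$ be the least power of two with $m\ge2^{72t}\delta^{-4}$. Set $F_0=1$.
> 2. For $j=1,\dots,t$:
>    - Set $f=F_{j-1}\otimes I_d$.
>    - While $f$ has $M>m$ rows:
>      - Record the test $(f,M)$.
>      - Let $\hat G$ be the average of $\mathbf 1\{\text{pass }(f,M)\}\,(f_9f_{10}^\top+f_{10}f_9^\top)/2$ over $n$ fresh samples.
>      - Replace $f$ by $Uf$, where the rows of $U$ are the top $M/2$ eigenvectors of $\hat G$.
>    - Set $F_j=f$.
> 3. Record the test $(F_t,m)$.
>
> **Output:** $F=F_t$, and the filter that keeps a sample if it passes all recorded tests.

The map $F$ also improves the center. Contracting $F$ with the views of a clean sample gives $t$ Gram matrices of size $d\times d$. A leading eigenvector of one of them is likely to be correlated with the direction to the clean mean. Algorithm 2 uses these eigenvectors as search directions. Its parameters are set in Appendix A.2.

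> **Algorithm 2: VINE search for clean centers**
>
> 1. Compute a coarse list $\mathcal L$ from single views, and set $D=D_0$.
> 2. While $D\ge D_*$:
>    - Set $\mathcal C=\mathcal L$.
>    - For each $c\in\mathcal L$, run Algorithm 1 with $r=2D$ and $\delta=\alpha/4$. For each of $n_0$ fresh samples and each eigenvector $w$ that it proposes (Lemma 4), add $c\pm\gamma Dw$ to $\mathcal C$.
>    - Let $\mathcal L$ be the points of $\mathcal C$ chosen by $n_0$ fresh samples (Lemma 5).
>    - Replace $D$ by $(1-\gamma^2/4)D$.
> 3. Thin $\mathcal L$ by a final vote, and output it.

### 3.1 Alignment Analysis for the Multi-View Detector

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes an absolute constant whose value may change between statements. Every $\mathrm{poly}(\cdot)$ has absolute degree. We work in exact arithmetic, with eigendecomposition and Gaussian sampling as primitives. For $\rho\ge0$ and $0<\epsilon\le1/2$, put
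$$R(\epsilon)=C\,\epsilon^{-C/s}\left(\rho+\sigma\sqrt{\frac{\log(1/\epsilon)}{s}}\right).$$
The factor $\epsilon^{-C/s}$ is bounded once $s\ge\log(1/\epsilon)$.

**Assumption 1.** Each sample has $s\ge10$ views, which are i.i.d. from its source.

**Assumption 2.** Every source has covariance at most $\sigma^2I$, for a known $\sigma>0$.

**Theorem 1 (Locating a clean minority).** *Suppose Assumptions 1 and 2 hold. Given $0<\alpha\le1/2$ and $\rho\ge0$, Algorithm 2 uses $\mathrm{poly}(d,1/\alpha)$ samples and $\mathrm{poly}(d,s,1/\alpha)$ time, and outputs at most $2/\alpha$ points. With probability at least $1-\alpha$, every $\mu\in\mathbb R^d$ with*
$$\nu(\|\theta-\mu\|\le\rho)\ge\alpha$$
*is within $R(\alpha)$ of an output point.*

In particular, $s=\Theta(\log(1/\alpha))$ views give error $O(\rho+\sigma)$. The remaining mass may be spread over a continuum of sources with unbounded means. No source needs a moment beyond the second.

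**Theorem 2 (One filter for all directions).** *Suppose Assumptions 1 and 2 hold. Given $c\in\mathbb R^d$, $\rho\ge0$ and $0<\delta\le1/2$, a randomized filter can be learned from $\mathrm{poly}(d,1/\delta)$ samples. Learning it and applying it take $\mathrm{poly}(d,s,1/\delta)$ time. With probability at least $1-\delta^2$, it has both of the following properties on a fresh sample.*

1. *For every source with $\|\theta-c\|\le\rho$, the sample is kept with probability at least $1-\delta$.*
2. *For every unit vector $v$,*
$$\Pr\big[\text{the sample is kept and }|\langle v,\theta-c\rangle|\ge R(\delta)\big]\le\delta.$$

FINE must commit to one direction. Theorem 2 removes that choice: whichever direction exposes a group of distant sources, the filter has already removed all but mass $\delta$ of them.

**Relation to the White-Noise Model.** The model of [1] is a special case, by the standard splitting of Gaussian noise (see, e.g., [20]). Let $x\sim N(\theta,\sigma^2I)$, and let $g_1,\dots,g_s$ be independent standard Gaussian vectors with average $\bar g$. The vectors $x+\sigma\sqrt s\,(g_i-\bar g)$ are then i.i.d. $N(\theta,s\sigma^2I)$. This splitting uses the exact noise law. Our contribution is that, with real views, a variance bound is all one needs to know.

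## 4 Application and Limits

### 4.1 Sample Selection

Suppose the samples with a given label come from $K\ge2$ true classes, in unknown proportions $\pi_1,\dots,\pi_K$. Class 1 is the clean one. Each source in class $k$ has its mean within $\rho$ of a center $\mu_k$. The *recall* of a detector is the probability that a clean sample is kept. Its *precision* is the probability that a kept sample is clean.

**Corollary 1 (Precision and recall).** *Suppose Assumptions 1 and 2 hold, and let $K$, $\rho$ and $0<\delta\le1/2$ be given. Assume that $\pi_1\ge\pi_k+\delta$ for all $k\ge2$, and that the centers are pairwise at least $R(\delta/K)$ apart. Then in time $\mathrm{poly}(d,s,K,1/\delta)$ one can learn, with probability at least $1-\delta$, a detector whose precision and recall are both at least $1-\delta$.*

Thus the noise rate may be as high as $1-O(1/K)$, and it need not be known.

### 4.2 Necessity of the Separation

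**Theorem 3.** *For all sufficiently large $K$ and all $s\ge1$, there are $K$ sources on $\mathbb R^K$ with covariance at most $\sigma^2I$ whose means are pairwise at least*
$$\frac\sigma3\,K^{1/(8s)}\sqrt{\frac{\log K}{s}}$$
*apart, and for which the following holds. With $s$ i.i.d. views and proportions $(2,1,\dots,1)/(K+1)$, every detector with recall at least $1/2$ has precision $O(K^{-1/2})$. This is so even if the detector knows the sources.*

With $\rho=0$ and $\delta=1/(K+1)$, this matches Corollary 1 up to the two constants in $R$. For $s\ge\log K$ it matches up to a constant factor.

### 4.3 Necessity of the Assumptions

An SQ algorithm of tolerance $\tau$ asks for expectations of $[-1,1]$-valued functions of a whole sample. Each answer may be off by $\tau$.

**Theorem 4.** *For each integer $k\ge1$ there is $c_k>0$ with the following property. Fix $s\ge1$, $\Delta\ge1$ and $0<\alpha\le c_k(s^2\Delta)^{-k}$. There is a number $A$, independent of $d$, and for all large $d$ a family of instances such that:*

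1. *With probability $\alpha$ the views are i.i.d. $N(\mu,I)$, where $\mu$ is unknown.*
2. *The remaining samples can be described as having i.i.d. views given a source, with no variance bound. They can also be described as having identically distributed, uncorrelated views of covariance at most $I$ given a source.*
3. *Suppose an SQ algorithm of tolerance $\tau\ge Ad^{-(k+1)/8}$ outputs, with probability at least $1/2$ on every instance, a list with a point within $\Delta/2$ of $\mu$. Then its number of queries plus its list size is $2^{\Omega(\sqrt d)}$.*

If $s$ and $\Delta$ are $\alpha^{-o(1)}$, then $k$ may be taken arbitrarily large as $\alpha\to0$. So for SQ algorithms, Theorem 1 fails when Assumption 2 is imposed only on the clean source. It also fails when independence is weakened to uncorrelatedness.

## 5 Conclusion

When all sources have bounded variance and emit independent views, logarithmically many views make a clean minority recoverable in polynomial time. The method uses Gram matrices and alignment tests, as FINE does, and it needs no model of the feature distributions.

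The results are theoretical. Our constants and polynomial degrees are large, and we report no experiments. Theorem 3 concerns the separation needed for cleansing, and we do not claim that the estimation error in Theorem 1 is optimal for every $s$. Determining that error when $s$ is much smaller than $\log(1/\alpha)$ remains open.

## A Theoretical Guarantees for the VINE Algorithm

### A.1 Preliminaries

**Averaging.** Let $\epsilon=\alpha$ in Theorem 1 and $\epsilon=\delta$ in Theorem 2. Set
$$t=\min\{\lfloor s/10\rfloor,\ \lceil\log_2(1/\epsilon)\rceil\}.$$
Average $10t$ disjoint groups of $\lfloor s/(10t)\rfloor\ge s/(20t)$ views. Given the source, the new views are i.i.d. with the same mean, and their covariance is at most $\sigma_0^2I$, where $\sigma_0=\sigma\sqrt{20t/s}$. We have
$$2^t\le2/\epsilon,\qquad \epsilon^{-1/t}\le2\epsilon^{-20/s},\qquad \sigma_0\le C\sigma\sqrt{\log(1/\epsilon)/s}.$$
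It therefore suffices to prove both theorems for $10t$ views, with cost $\mathrm{poly}(d,2^t,1/\epsilon)$ and with $R(\epsilon)$ replaced by $C\epsilon^{-C/t}(\rho+\sigma_0)$. In their proofs we write $\sigma$ for $\sigma_0$.

**Coarse List.** We use the following consequence of [5]. Suppose points are drawn i.i.d. from $\alpha Q+(1-\alpha)Q'$, where $Q$ has covariance at most $\varsigma^2I$ and $Q'$ is arbitrary. In time $\mathrm{poly}(d,1/\alpha)$ one can output $O(1/\alpha)$ points such that, with probability at least $1/2$, one is within $O(\varsigma/\alpha)$ of the mean of $Q$.

**Storage.** We never write $F_j$ as a matrix with $d^j$ columns. It has the form $U_j(F_{j-1}\otimes I_d)$, where $U_j$ has at most $m$ rows and $md$ columns. Writing $U_{j,1},\dots,U_{j,d}$ for its slices,
$$F_j(y_1\otimes\dots\otimes y_j)=\sum_{a=1}^d(y_j)_a\,U_{j,a}\,F_{j-1}(y_1\otimes\dots\otimes y_{j-1}).\tag{1}$$
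The intermediate maps $f$ have the same form, with at most $md$ rows. So every test can be evaluated in time $\mathrm{poly}(d,m,t)$.

### A.2 Proof of Theorem 1

We begin with five lemmas. The first shows that dithering prevents a large multilinear statistic from looking small.

**Lemma 1 (Small balls).** *Let $y_i=x_i+g_i$ for $i\le j$, where all $x_i$ and $g_i$ are independent, $\mathrm{Cov}(x_i)\preceq I$ and $g_i\sim N(0,I)$. Let $p$ be a nonzero multilinear map into a Euclidean space, and put $V=\mathbb E\|p(y_1,\dots,y_j)\|^2$. Then for all $\tau>0$,*
$$\Pr[\|p(y_1,\dots,y_j)\|\le\tau]\le8^j\,\tau^{1/2}V^{-1/4}.$$

*Proof.* By Markov's inequality it suffices to prove
$$\mathbb E\|p\|^{-1/2}\le8^jV^{-1/4}.\tag{2}$$

Let $j=1$, so that $p$ is a matrix $L$, and put $b=\|L\|_F$. Fix a vector $a$, and work in an eigenbasis of $LL^\top$ with eigenvalues $b_i^2$. Since $e^{-z}\le(1+2z)^{-1/2}$ for $z\ge0$, every $\lambda>0$ satisfies
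$$\mathbb E e^{-\lambda\|a+Lg\|^2}=\prod_i\frac{\exp\big(-\lambda a_i^2/(1+2\lambda b_i^2)\big)}{(1+2\lambda b_i^2)^{1/2}}\le\prod_i\big(1+2\lambda(a_i^2+b_i^2)\big)^{-1/2}\le\big(1+2\lambda(\|a\|^2+b^2)\big)^{-1/2}.$$
The last expression is the Laplace transform of $(\|a\|^2+b^2)Z^2$ for $Z\sim N(0,1)$. The function $z^{-1/4}$ is a positive mixture of the functions $e^{-\lambda z}$, and $\mathbb E|Z|^{-1/2}<2$. Hence
$$\mathbb E\|a+Lg\|^{-1/2}\le2(\|a\|^2+b^2)^{-1/4}.$$

Now let $a=Lx_1$, with mean $\bar a$. Then $\mathbb E\|a-\bar a\|^2\le b^2$ and $V\le\|\bar a\|^2+2b^2$. If $\|\bar a\|\le2b$, then
$$(\|a\|^2+b^2)^{-1/4}\le b^{-1/2}\le(6/V)^{1/4}.$$
If $\|\bar a\|>2b$, then $\|a\|\ge\|\bar a\|/2$ except with probability $4b^2/\|\bar a\|^2$, so
$$\mathbb E(\|a\|^2+b^2)^{-1/4}\le\sqrt2\,\|\bar a\|^{-1/2}+4b^{3/2}\|\bar a\|^{-2}\le2\sqrt2\,\|\bar a\|^{-1/2}\le4V^{-1/4}.$$
This proves (2) for $j=1$.

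For $j>1$, let $S=\mathbb Ey_jy_j^\top$, and let $\tilde p(y_1,\dots,y_{j-1})$ be the matrix of $w\mapsto p(y_1,\dots,y_{j-1},S^{1/2}w)$. The case $j=1$ gives
$$\mathbb E_{y_j}\|p\|^{-1/2}\le8\|\tilde p\|_F^{-1/2}.$$
The map $\tilde p$ is multilinear, and $\mathbb E\|\tilde p\|_F^2=V$. Induction completes the proof. ∎

In Lemmas 2–4 we use the coordinates $(x-c)/r$, and $\theta$ denotes the source mean in these coordinates. We assume $r\ge\sigma$, so all covariances are at most $I$ before dithering.

**Lemma 2 (One halving step).** *Let $q_f(P)$ be the probability that a sample from $P$ passes the test $(f,M)$. Put $\kappa=2^{12t}M^{5/8}$ and*
$$G=\mathbb E_\nu\big[q_f(P)\,(f\theta^{\otimes j})(f\theta^{\otimes j})^\top\big].$$

1. *If $\|\theta\|\le1$, then $q_f(P)\ge1-4\cdot9^tM^{-1/4}$.*
2. *$\operatorname{tr}G\le\kappa$.*
3. *In a halving step of Algorithm 1, the following holds with probability at least $1-M^3/n$. Every $u$ with $\|u\|\le1$ in the span of the discarded eigenvectors satisfies $u^\top Gu\le4\kappa/M$.*

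*Proof.* Given $P$, the vectors $f_1,\dots,f_{10}$ are i.i.d. with mean $f\theta^{\otimes j}$. Let $S_P=\mathbb E[f_1f_1^\top\mid P]$. Then
$$\mathbb E[\langle f_1,f_2\rangle^2\mid P]=\|S_P\|_F^2.$$
If $\|\theta\|\le1$, a dithered view has second moment at most $3I$. Thus $S_P\preceq3^jI$ and $\|S_P\|_F^2\le9^tM$. Markov's inequality and a union bound give part 1.

For any source, $\langle f_1,f_2\rangle$ is multilinear in $2j$ dithered views. Applying Lemma 1 to each of the four independent pairs gives
$$q_f(P)\,\|S_P\|_F^2\le\kappa^2.\tag{3}$$
Since $q_f\le\sqrt{q_f}$ and $\|f\theta^{\otimes j}\|^2\le\|S_P\|_F$, we get $q_f\|f\theta^{\otimes j}\|^2\le\kappa$. This proves part 2.

Given $P$, the last two blocks are independent of the test. Hence $X=\mathbf 1\{\text{pass}\}f_9f_{10}^\top$ has mean $G$. By (3),
$$\mathbb E\|X\|_F^2=\mathbb E_\nu[q_f(\operatorname{tr}S_P)^2]\le M\kappa^2.$$
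So $\|\hat G-G\|_F\le\kappa/M$ except with probability $M^3/n$. The matrix $G$ is positive semidefinite with trace at most $\kappa$, so its $(M/2+1)$-th eigenvalue is at most $2\kappa/M$. By Weyl's inequality, that of $\hat G$ is at most $3\kappa/M$. Therefore $u^\top Gu\le u^\top\hat Gu+\kappa/M\le4\kappa/M$. ∎

**Lemma 3 (Alignment is preserved).** *Let $0<\delta,\beta<1$, and run Algorithm 1 with $n\ge td(md)^3/\beta$. Let $q(P)$ be the probability that its filter keeps a sample from $P$. With probability at least $1-\beta$, the following hold.*

1. *$q(P)\ge1-\delta$ whenever $\|\theta\|\le1$.*
2. *$\mathbb E_\nu[q(P)\|F\theta^{\otimes t}\|^2]\le m$.*
3. *For every unit vector $v$,*
$$\mathbb E_\nu\Big[q(P)\,\mathbf 1\big\{|\langle v,\theta\rangle|\ge\tfrac14\ \text{ and }\ \|F\theta^{\otimes t}\|<\tfrac12|\langle v,\theta\rangle|^t\big\}\Big]\le\delta.$$

*Proof.* There are at most $td$ halving steps. Each has $M\le md$ and uses fresh samples. So Lemma 2(3) holds in all of them with probability at least $1-\beta$, and we assume this. Note that $q\le q_f$ for every recorded test.

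For each $j$, the values of $M$ are distinct members of $\{2m,4m,\dots\}$. Thus
$$\sum_MM^{-1/4}\le6m^{-1/4},\qquad\sum_MM^{-3/16}\le8m^{-3/16}.$$
By Lemma 2(1), a sample with $\|\theta\|\le1$ fails some test with probability at most $4\cdot9^t(6t+1)m^{-1/4}\le\delta$. This is part 1. Part 2 follows from Lemma 2(2) for the last test, since $2^{12t}m^{5/8}\le m$.

For part 3, fix $v$ and put
$$a=\langle v,\theta\rangle,\qquad z_j=\langle F_jv^{\otimes j},F_j\theta^{\otimes j}\rangle,\qquad z_0=1.$$
Tensoring with $I_d$ multiplies this inner product by $a$. Replacing $f$ by $Uf$ subtracts $\langle u,f\theta^{\otimes j}\rangle$, where $u=(I-U^\top U)fv^{\otimes j}$. The vector $u$ does not depend on $\theta$, has norm at most one, and lies in the discarded span. By Lemma 2(3), the subtracted term has norm at most $2^{6t+1}M^{-3/16}$ in $L^2(q\,d\nu)$.

Hence $z_j=az_{j-1}-e_j$, where $\sum_j|e_j|$ has norm at most $16t\,2^{6t}m^{-3/16}$ in that space. For $a\ne0$, the recursion gives
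$$\frac{z_t}{a^t}=1-\sum_{j=1}^t\frac{e_j}{a^j}.$$
On the event in part 3, we have $|z_t|<|a|^t/2$ and $|a|^{-j}\le4^t$. Thus $\sum_j|e_j|>4^{-t}/2$. By Markov's inequality, this event has mass at most
$$4\cdot16^t\cdot256\,t^2\,2^{12t}m^{-3/8}\le2^{10}t^22^{-11t}\delta^{3/2}\le\delta.\qquad∎$$

Next we extract a direction from $F$. Put
$$\gamma=2^{-15}m^{-1/(2t)}.$$
From the first $t$ views of a fresh sample, form $u_i=x_i+(\gamma/2)g_i$ with fresh standard Gaussians $g_i$. Define positive semidefinite $d\times d$ matrices $H_1,\dots,H_t$ by
$$w^\top H_jw=\big\|F\big(u_1\otimes\dots\otimes u_{j-1}\otimes w\otimes I_d^{\otimes(t-j)}\big)\big\|_F^2,\qquad\hat H_j=\frac{H_j}{\operatorname{tr}H_j}.$$
From an orthonormal eigenbasis of each $\hat H_j$, the sample *proposes* the vectors with eigenvalue at least $\gamma^2$. It proposes at most $t\gamma^{-2}$ vectors.

These matrices are efficiently computable from (1). Set $E_t=I$ and $E_{j-1}=\sum_aU_{j,a}^\top E_jU_{j,a}$. Then $(H_j)_{ab}=z^\top U_{j,a}^\top E_jU_{j,b}z$, where $z=F_{j-1}(u_1\otimes\dots\otimes u_{j-1})$.

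**Lemma 4 (A correlated eigenvector).** *Suppose a source has covariance at most $(\gamma/2)^2I$, and that $\|\theta\|\le1$ and $\|F\theta^{\otimes t}\|\ge8^{-t}$. With probability at least $1/2$, a sample from it proposes a unit vector $w$ with $|\langle w,\theta\rangle|\ge\gamma$.*

*Proof.* Put $Y_0=\|F\|_F^2\le m$ and $Y_j=u_j^\top H_ju_j$. Then $\operatorname{tr}H_j=Y_{j-1}$ and $Y_t=\|F(u_1\otimes\dots\otimes u_t)\|^2$. Each $Y_j$ is positive almost surely, because $u_j$ has a density.

The matrix $H_j$ depends only on $u_1,\dots,u_{j-1}$, and $\mathrm{Cov}(u_j)\preceq\gamma^2I$. Therefore
$$\mathbb E[Y_j\mid u_1,\dots,u_{j-1}]\le Y_{j-1}\,(\theta^\top\hat H_j\theta+\gamma^2).$$
It follows that $Y_t/\prod_j(\theta^\top\hat H_j\theta+\gamma^2)$ has expectation at most $m$. It is at most $4m$ with probability at least $3/4$.

By Jensen's inequality, $\mathbb EY_t\ge8^{-2t}$. Lemma 1 applies after rescaling the $u_i$ by $2/\gamma$. It shows that $\sqrt{Y_t}>2^{-9t-4}$ with probability at least $3/4$. When both events hold,
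$$\prod_{j=1}^t(\theta^\top\hat H_j\theta+\gamma^2)\ge\frac{2^{-18t-10}}m\ge(3\gamma^2)^t.$$
So $\theta^\top\hat H_j\theta\ge2\gamma^2$ for some $j$. The eigenvalues below $\gamma^2$ contribute at most $\gamma^2$ to this form. The remaining eigenvalues sum to at most one, so one of their eigenvectors has $\langle w,\theta\rangle^2\ge\gamma^2$. ∎

We now return to the original coordinates. The last lemma shortens a list with only an additive loss, so that small gains can accumulate over many rounds.

**Lemma 5 (Choosing a candidate).** *Let $\mathcal C$ be a nonempty set of at most $N$ points. From one fresh sample with source mean $\theta$, one can efficiently choose $\hat c\in\mathcal C$ such that, with probability at least $3/4$,*
$$\|\hat c-\theta\|\le\min_{c\in\mathcal C}\|c-\theta\|+\eta,\qquad\eta=8\sigma(4N^2)^{1/(2t)}.$$

*Proof.* For distinct $c,c'\in\mathcal C$, let
$$z(c,c')=\Big\langle\theta-\frac{c+c'}2,\frac{c'-c}{\|c'-c\|}\Big\rangle=\frac{\|\theta-c\|^2-\|\theta-c'\|^2}{2\|c-c'\|}.$$
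Replace $\theta$ in the first expression by each of $2t-1$ views, and let $\hat z(c,c')$ be the median. An error above $\eta/4$ requires $t$ of these views to err by that much. By Chebyshev's inequality, this has probability at most $(64\sigma^2/\eta^2)^t=1/(4N^2)$. So with probability at least $3/4$ all errors are at most $\eta/4$.

Choose $\hat c$ to minimize $\max_{c'\ne c}\hat z(c,c')$. The nearest point $c^*$ has $z(c^*,c')\le0$ for all $c'$, so this minimum is at most $\eta/4$. If $\hat c\ne c^*$, then $z(\hat c,c^*)\le\eta/2$. The triangle inequality gives
$$z(\hat c,c^*)\ge\tfrac12\big(\|\theta-\hat c\|-\|\theta-c^*\|\big),$$
and the claim follows. ∎

**Proof of Theorem 1.**

*Parameters.* Define $m$ and $\gamma$ with $\delta=\alpha/4$. For sufficiently large absolute constants $C_0$ and $C_1$, set
$$D_0=\frac{C_0(\rho+\sigma)}\alpha,\qquad J=1+\Big\lceil4\gamma^{-2}\log\frac{C_0}\alpha\Big\rceil,\qquad\beta=\frac{\alpha^2}{12J},\qquad n_0=\Big\lceil\frac{C_1}\alpha\log\frac1\beta\Big\rceil.$$
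Let $N=n_0(1+2n_0t\gamma^{-2})$, let $\eta$ be as in Lemma 5, and set
$$D_*=4\gamma^{-2}(2\rho+\eta).$$
Algorithm 1 is run with the sample size of Lemma 3.

Since $D_*\ge\rho+\sigma$, there are at most $J$ rounds. Every $\mathcal L$ has at most $n_0$ points, and every $\mathcal C$ has at most $N$. The numbers $m$, $J$, $n_0$ and $N$ are $\mathrm{poly}(2^t/\alpha)$. Hence the cost is $\mathrm{poly}(d,2^t,1/\alpha)$, and
$$D_*\le C\alpha^{-C/t}(\rho+\sigma).$$

Fix $\mu$ as in the theorem, and call a source *clean* if $\|\theta-\mu\|\le\rho$. We maintain the invariant that some $c\in\mathcal L$ has $\|c-\mu\|\le D$.

*Start.* Conditioned on a clean source, one view has mean within $\rho$ of $\mu$ and covariance at most $(\sigma^2+\rho^2)I$. The union of $O(\log(1/\alpha))$ independent coarse lists therefore satisfies the invariant for $D_0$, except with probability $\alpha^2/4$.

*One round.* Suppose the invariant holds with $D\ge D_*$. Then $\rho,\sigma\le\gamma^2D/8$. We claim that, except with probability $2\beta$, the set $\mathcal C$ contains a point within $(1-\gamma^2/2)D$ of $\mu$.

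If $\|c-\mu\|\le3D/4$, then $c$ is such a point. Otherwise let $v=(\mu-c)/\|\mu-c\|$. For a clean source, $\theta'=(\theta-c)/(2D)$ satisfies $\|\theta'\|\le1$ and $\langle v,\theta'\rangle\ge1/4$. Assume that the conclusions of Lemma 3 hold for the run at $c$. Clean sources have $q(P)\ge1/2$. So those with $\|F\theta'^{\otimes t}\|<8^{-t}$ have mass at most $2\delta=\alpha/2$.

By Lemma 4, a fresh sample is then clean and proposes some $w$ with $|\langle w,\theta'\rangle|\ge\gamma$ with probability at least $\alpha/4$. One of the $n_0$ samples does so, except with probability $\beta$. For this $w$,
$$|\langle w,\mu-c\rangle|\ge2\gamma D-\rho\ge\gamma D.$$
Thus one of the points $c\pm\gamma Dw$ has squared distance at most $(1-\gamma^2)D^2$ from $\mu$. This proves the claim.

Except with probability $\beta$, one of the next $n_0$ samples is clean and satisfies the conclusion of Lemma 5. The distance from its choice to $\mu$ is at most
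$$(1-\gamma^2/2)D+2\rho+\eta\le(1-\gamma^2/4)D.$$
So the invariant survives all rounds, except with probability $3\beta J=\alpha^2/4$. At the end, some point of $\mathcal L$ is within $D_*$ of $\mu$.

*Final vote.* Let each of $n_0$ fresh samples vote for a point of $\mathcal L$ by Lemma 5. A vote lands within $2D_*$ of $\mu$ with probability at least $3\alpha/4$. By a Chernoff bound, at least an $\alpha/2$ fraction of the votes do so, except with probability $\alpha^2/4$.

Call a point of $\mathcal L$ *popular* if at least an $\alpha/2$ fraction of the votes lie within $4D_*$ of it. Output a maximal set of popular points that are pairwise more than $8D_*$ apart. Their balls of radius $4D_*$ are disjoint, so there are at most $2/\alpha$ of them. The point of $\mathcal L$ within $D_*$ of $\mu$ is popular, so an output point is within $9D_*$ of $\mu$.

*All centers at once.* Among the points $\mu$ that satisfy the hypothesis, take a maximal family with pairwise distances above $2\rho$. Their balls are disjoint, so the family has at most $1/\alpha$ members. The algorithm does not depend on $\mu$, and it fails for each member with probability below $\alpha^2$. Every other such $\mu$ is within $2\rho\le D_*$ of a member. So with probability at least $1-\alpha$, all of them are within $10D_*$ of the output. ∎

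### A.3 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Run Algorithm 1 with $r=\rho+\sigma$, level $\delta/2$ and $\beta=\delta^2$. Property 1 follows from Lemma 3(1).

For property 2, use the coordinates of that lemma, and put
$$\Lambda=(8m/\delta)^{1/(2t)},\qquad\text{so that}\qquad1\le\Lambda\le C\delta^{-C/t}.$$
Consider the kept samples with $|\langle v,\theta\rangle|\ge\Lambda$. By Lemma 3(3), all but mass $\delta/2$ of them have $\|F\theta^{\otimes t}\|^2\ge\Lambda^{2t}/4$. By Lemma 3(2), the kept samples with this property have mass at most $4m/\Lambda^{2t}=\delta/2$. So property 2 holds with radius $\Lambda r$. ∎

**Proof of Corollary 1.** Put $\delta'=\delta/(8K^2)$, and note that $\pi_1\ge1/K$. Apply Theorem 1 with $\alpha=\delta'$, and let $R_1$ be its error bound. At each of the at most $2/\delta'$ output points, apply Theorem 2 with radius $\rho+R_1$ and level $\delta'$. Let $R_2$ be the resulting threshold. Estimate the total mass kept by each filter to within $\delta'$ on fresh samples, and return the filter with the largest estimate.

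With polynomially many samples, all these steps succeed except with probability $4\delta'\le\delta$. Since $\delta'\ge(\delta/K)^4$, a large enough constant in the statement makes the separation exceed $2(R_2+\rho)$.

Consider the filter at a point $c$. At most one class center is within $R_2+\rho$ of $c$. For any other class $k$, all its sources satisfy $\langle v,\theta-c\rangle\ge R_2$ with $v=(\mu_k-c)/\|\mu_k-c\|$. That class therefore contributes at most $\delta'$ to the kept mass.

The filter at a point within $R_1$ of $\mu_1$ keeps mass at least $\pi_1-\delta'$. So the returned filter keeps mass at least $\pi_1-3\delta'$. If $\mu_1$ were not within $R_2+\rho$ of its center, it would keep at most $\pi_1-\delta+K\delta'$, which is smaller.

Hence the returned filter keeps mislabeled mass at most $K\delta'\le\delta\pi_1/8$. It keeps clean mass at least $\pi_1-(K+3)\delta'\ge(1-\delta/3)\pi_1$. Both precision and recall are therefore at least $1-\delta$. ∎

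## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3

Let $z=(\log K)/s$. The required separation is $(\sigma/3)e^{z/8}\sqrt z$. Let $Q_k$ be the law of $s$ views from class $k$, and let $T\in[0,1]$ be the probability that the detector keeps a given sample. Assume $\mathbb E_{Q_1}T\ge1/2$. The precision is at most $2/\sum_{k\ge2}\mathbb E_{Q_k}T$, so it suffices to show that this sum is $\Omega(\sqrt K)$.

*Case $z\le1$.* Take the sources $N(\frac12\sigma\sqrt z\,e_k,\sigma^2I)$. Their means are $\sigma\sqrt{z/2}$ apart, which exceeds the required separation. Under $Q_1$, the variable $\log(dQ_k/dQ_1)$ has law $N(-b^2/2,b^2)$, where $b^2=\frac12\log K$. With probability at least $3/4$, it is at least $-b^2/2-b\ge-b^2-1/2$. Hence $\mathbb E_{Q_k}T\ge\frac14(eK)^{-1/2}$ for every $k\ge2$.

*Case $z>1$.* Let $p=e^{-z/2}$. A view from class $k$ is $\sigma/\sqrt p$ times a vector of independent bits. Bit $k$ equals one, and each other bit equals one with probability $p$. The covariance is at most $\sigma^2I$. The means are at distance
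$$\frac{\sqrt2\,\sigma(1-p)}{\sqrt p}\ge\frac\sigma2e^{z/4}\ge\frac\sigma3e^{z/8}\sqrt z.$$
On the support of $Q_1$, the ratio $Q_k/Q_1$ is one if bit $k$ equals one in all views, and zero otherwise. Let $W$ count the indices $k\ge2$ with this property. Then
$$\sum_{k\ge2}\mathbb E_{Q_k}T\ge\mathbb E_{Q_1}[TW].$$
Under $Q_1$, the count $W$ is binomial with parameters $K-1$ and $p^s=K^{-1/2}$. For large $K$ it is at least $\sqrt K/2$ with probability at least $3/4$. So the sum is at least $\sqrt K/8$. ∎

### B.2 Proof of Theorem 4

The mislabeled sources will be empirical distributions of a few points. We first show that a short signed combination of such sources reproduces i.i.d. sampling exactly.

**Step 1: Extrapolation.** Let $B$ range over the integers in $[4s^2,16s^4]$, and put $h=1/(4s^2)$. Every point of $[0,h]$ is within $h^2$ of some $1/B$. For a polynomial $p$ of degree at most $s$, the Markov brothers' inequality gives
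$$\sup_{[0,h]}|p'|\le\frac{2s^2}h\sup_{[0,h]}|p|.$$
Hence $\sup_{[0,h]}|p|\le2\max_B|p(1/B)|$. By duality there are numbers $a_B$ with $\sum_B|a_B|\le2$ and $p(0)=\sum_Ba_Bp(1/B)$ for all such $p$. We omit the indices with $a_B=0$.

For a distribution $Q$, draw $B$ i.i.d. points from $Q$, and then draw $s$ views from these points with replacement. Let $L_B(Q)$ be the law of the views. A given pattern of repeated indices with $i$ distinct indices has probability $B(B-1)\cdots(B-i+1)/B^s$. This is a polynomial in $1/B$ of degree less than $s$. Its value at zero is one if $i=s$, and zero otherwise. Given the pattern, the law of the views does not depend on $B$. Therefore
$$Q^{\otimes s}=\sum_Ba_BL_B(Q).\tag{4}$$

**Step 2: The instances.** Given $Z\in\mathbb R^d$, form the points
$$z_i=Z/\sqrt B+g_i-\bar g,\qquad i\le B,$$
from independent standard Gaussians $g_i$ with average $\bar g$. Draw $s$ views from these points with replacement. Call this Markov kernel $\mathsf K_B$. If $Z\sim N(\sqrt B\mu,I)$, the $z_i$ are i.i.d. $N(\mu,I)$, so the views have law $L_B(N(\mu,I))$.

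Take $c_k\le1/2$, and put
$$w_B=\frac{(1-\alpha)|a_B|}{\sum_{B'}|a_{B'}|},\qquad\epsilon_B=\frac{\alpha a_B}{w_B},\qquad\text{so that }|\epsilon_B|\le4\alpha.$$
Let $\phi$ be the standard normal density. There is a unique polynomial $p_B$ of degree at most $k$ for which
$$h_B(z)=\frac{p_B(z)\mathbf 1_{[-1,1]}(z)+\epsilon_B\big(\phi(z-\sqrt B\Delta)-\phi(z)\big)}{\phi(z)}$$
is orthogonal in $L^2(\phi)$ to all polynomials of degree at most $k$. Indeed, this condition prescribes the moments of $p_B$ on $[-1,1]$ of orders $0,\dots,k$. These moments are $O_k(\alpha(s^2\Delta)^k)$, and so is $\sup_{[-1,1]}|p_B|$. The moment of order zero vanishes. So for small $c_k$, the function $\phi+p_B\mathbf 1_{[-1,1]}$ is a probability density.

For a unit vector $v$, define the instance $\mathcal D_v$ as follows.

- With probability $\alpha$, draw the views i.i.d. from $N(\Delta v,I)$.
- With probability $w_B$, draw $Z$ with density $\phi+p_B\mathbf 1_{[-1,1]}$ along $v$ and an independent standard Gaussian on $v^\perp$. Then apply $\mathsf K_B$.

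This gives part 1 with $\mu=\Delta v$. Given $z_1,\dots,z_B$, the mislabeled views are i.i.d. Given only $B$ and $Z$, each has law $N(Z/\sqrt B,(1-1/B)I)$. They are then uncorrelated, because the $z_i$ always average to $Z/\sqrt B$. This gives part 2.

**Step 3: Queries.** Let $\mathcal D_0$ be the same mixture with clean source $N(0,I)$ and with $Z\sim N(0,I)$. For a query $\psi$, identity (4) gives
$$\mathbb E_{\mathcal D_v}\psi-\mathbb E_{\mathcal D_0}\psi=\sum_Bw_B\,\mathbb E_{Z\sim N(0,I)}\big[(\mathsf K_B\psi)(Z)\,h_B(\langle v,Z\rangle)\big].\tag{5}$$

A random choice gives a set $\mathcal V$ of $2^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Put $\zeta=d^{-(k+1)/4}$ and $H=\max_B\|h_B\|_{L^2(\phi)}$. The number $H$ is finite and independent of $d$. The Hermite expansion of $h_B$ has no terms of degree at most $k$. So for distinct $u,v\in\mathcal V$,
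$$\big|\mathbb E\,h_B(\langle u,Z\rangle)h_B(\langle v,Z\rangle)\big|\le\zeta H^2.$$

Let $A=\sqrt2H$, so that $\tau^2\ge2\zeta H^2$. Fix $B$, and suppose the expectation on the right of (5) exceeds $\tau$ for $n$ vectors of $\mathcal V$. Sum over these vectors and use the Cauchy–Schwarz inequality with $|\mathsf K_B\psi|\le1$. This gives
$$n^2\tau^2\le H^2(n+n^2\zeta),$$
so $n\le1/\zeta$. The same holds for the opposite sign. Thus (5) exceeds $\tau$ in absolute value for at most $32s^4/\zeta$ vectors $v$.

Let the oracle answer with $\mathbb E_{\mathcal D_0}\psi$ whenever this is a valid answer. Fix the random bits of the algorithm, and consider its run on these answers. Each query rules out at most $32s^4/\zeta$ members of $\mathcal V$. For large $d$, each output point is within $\Delta/2$ of at most one $\Delta v$. The algorithm fails on every remaining $v$.

Averaging over the random bits, success with probability $1/2$ on all instances requires the number of queries plus the list size to be at least
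$$\frac{\zeta|\mathcal V|}{64s^4}=2^{\Omega(\sqrt d)}.\qquad∎$$
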